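\documentclass[preprint,10pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}

\declaretheorem[name=Theorem]{thm}
\declaretheorem[name=Lemma]{lem}
\declaretheorem[name=Proposition]{propn}
\declaretheorem[style=definition,name=Definition]{defn}
\declaretheorem[style=definition,name=Fact]{fact}
\declaretheorem[style=definition,name=Example]{example}

\def\XC{\mathcal X}
\def\AC{\mathcal A}
\def\FC{\mathcal F}
\def\MC{\mathcal M}
\def\set#1{\{#1\}}
\def\tuple#1{\langle#1\rangle}

\begin{document}

\begin{frontmatter}

\title{One Word Equation for Infinite Argumentation Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An infinite argumentation framework can sometimes be specified by a finite automaton for its arguments and an \emph{attack expression} for its attacks. Baroni, Cerutti, Dunne and Giacomin showed that, given such a specification and a finite automaton for a set $S$ of arguments, one can decide whether $S$ is conflict-free, admissible, stable or complete, decide acceptability with respect to $S$, and construct an automaton for the arguments acceptable to $S$. We give a simpler proof of this theorem in the same generality. Apart from identity and union, each constructor of attack expressions is an instance of the word equation $x_1x_2=x_3$ with a regular constraint on each unknown. One product automaton solves this equation for any of its unknowns. The theorem then follows from an induction with three cases, with no inversion rules and no appeal to additivity.
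\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Dung's abstract argumentation frameworks ({\sc af}s) \cite{Dung} may have infinitely many arguments, and computing with them then requires a finite description. Baroni, Cerutti, Dunne and Giacomin \cite{BCDG} proposed one, the {\sc af} \emph{specification}. Its arguments are the words of a regular language, and the attackers of a word are obtained by evaluating an \emph{attack expression} on that word. Their main computational theorem says that conflict-freeness, acceptability, admissibility, stability and completeness are decidable, and the characteristic function computable, for sets of arguments given by finite automata. An argument is allowed to have infinitely many attackers.

This paper gives a short, self-contained proof of that theorem. Attack expressions have ten constructors, two of which are identity and union. We observe that the other eight say the same thing about an input word, an output word and an auxiliary word: \emph{each lies in a given regular language, and one is the concatenation of the other two}. An equation can be solved for its input as easily as for its output, so there is no need to find the inverse of each constructor. The only facts about automata that we quote are the equivalence of the usual descriptions of regular languages, their closure under Boolean operations, and the emptiness test.

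Section~\ref{sec:context} explains what is simplified, and Section~\ref{sec:background} fixes the definitions. Section~\ref{sec:equation} presents the equation. The main theorem is stated in Section~\ref{sec:computing} and illustrated in Section~\ref{sec:work}. Related work and conclusions follow in Sections~\ref{sec:related} and~\ref{sec:conclusions}. The quoted facts are in \ref{app:automata} and the proofs in \ref{app:proofs}.

\section{Context and motivations}\label{sec:context}

The proof in \cite{BCDG}, the only published one known to us, rests on two preparatory theorems. The first \cite[Section~5.2]{BCDG} shows, constructor by constructor, that the mapping defined by an attack expression is additive and preserves regularity. It provides the arguments that attack a set. The second \cite[Section~5.4]{BCDG} derives an inversion identity for each of the ten constructors. It provides the arguments attacked by a set. Two of these identities use reversal, which is not an operation of the formalism. Closure of the regular languages under concatenation, quotient and reversal is quoted, and two further propositions restrict the mappings to the set of arguments.

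We shorten this route in two ways. The easier one is to express all six problems through the arguments \emph{attacked by} a set, which makes the first theorem unnecessary. The main one concerns the second theorem. We retain its plan of pulling a language back through the expression, but replace the eight separate derivations for the constructors other than identity and union by one step. The same step removes the need to quote closure under concatenation, quotient or reversal. All that remains specific to each of these constructors is its definition.

\section{Background notions}\label{sec:background}

\subsection{Argumentation frameworks}

\begin{defn}[\cite{Dung}]\label{def:af}
An {\sc af} is a pair $\tuple{\XC,\AC}$ with $\AC\subseteq\XC\times\XC$. We say that $u$ \emph{attacks} $v$ when $\tuple{u,v}\in\AC$. For $S\subseteq\XC$, let $S^+$ be the set of arguments attacked by a member of $S$. An argument is \emph{acceptable} to $S$ if all its attackers lie in $S^+$, and $\FC(S)$ denotes the set of such arguments. The set $S$ is
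\begin{itemize}
\item \emph{conflict-free} if $S\cap S^+=\emptyset$;
\item \emph{admissible} if it is conflict-free and $S\subseteq\FC(S)$;
\item a \emph{complete extension} if it is conflict-free and $S=\FC(S)$;
\item a \emph{stable extension} if $S^+=\XC\setminus S$.
\end{itemize}
\end{defn}

\subsection{Formal languages and {\sc af} specifications}

Let $\Sigma$ be a finite alphabet and $\varepsilon$ the empty word. We identify a regular expression with its language. For $L,L'\subseteq\Sigma^*$ put
\begin{align*}
L\cdot L'&=\set{xy : x\in L,\ y\in L'},\\
L/L'&=\set{x : xy\in L\text{ for some }y\in L'},\\
hd(L)&=\set{\sigma\in\Sigma : \sigma y\in L\text{ for some }y\in\Sigma^*},\\
tl(L)&=\set{y : \sigma y\in L\text{ for some }\sigma\in\Sigma}.
\end{align*}

\begin{defn}[\cite{BCDG}]\label{def:ae}
The \emph{attack expressions} over $\Sigma$ are generated by the constructors
\[
I,\quad b\cup c,\quad K\cdot b,\quad b\cdot K,\quad b/K,\quad K/b,\quad hd(b),\quad tl(b),\quad b\cap K,\quad \sigma,
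\]
where $b,c$ are attack expressions, $K$ is a regular expression over $\Sigma$, and $\sigma\in\Sigma$. For an attack expression $a$ and $T\subseteq\Sigma^*$, the language $\underline a(T)$ is the value of $a$ when $I$ is read as $T$ and $\sigma$ as $\set\sigma$.
\end{defn}

\begin{defn}[\cite{BCDG}]\label{def:afs}
An {\sc af} \emph{specification} $\tuple{\MC,a}$ consists of a finite automaton and an attack expression over $\Sigma$. It induces the {\sc af} with
\[
\XC=L(\MC),\qquad \AC=\set{\tuple{u,v}\in\XC\times\XC : u\in\underline a(\set v)}.
\]
\end{defn}

\section{A Single Word Equation and its Properties}\label{sec:equation}

\subsection{Attack expressions as equations}

Let $a$ be an attack expression that is neither $I$ nor a union, and let $b$ be its operand; when $a=\sigma$, take $b=I$. Table~\ref{tab:eq} assigns to $a$ an equation $E_a$ in three words $u,w,k$ and two regular languages $U_a,K_a$ such that, for every non-empty $T\subseteq\Sigma^*$,
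\begin{equation}\label{eq:form}
\underline a(T)=\set{u\in U_a : E_a\text{ holds for some }w\in\underline b(T)\text{ and }k\in K_a}.
\end{equation}
The first six rows transcribe the definitions of $\cdot$, $/$, $hd$ and $tl$. The seventh says that $u=w$ and $u\in K$. In the last row any $w\in T$ will do, with $k=\sigma w$. Only that row needs $T\neq\emptyset$.

\begin{table}[htb]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$a$ & $E_a$ & $U_a$ & $K_a$\\
\hline
$K\cdot b$ & $kw=u$ & $\Sigma^*$ & $K$\\
$b\cdot K$ & $wk=u$ & $\Sigma^*$ & $K$\\
$b/K$ & $uk=w$ & $\Sigma^*$ & $K$\\
$K/b$ & $uw=k$ & $\Sigma^*$ & $K$\\
$hd(b)$ & $uk=w$ & $\Sigma$ & $\Sigma^*$\\
$tl(b)$ & $ku=w$ & $\Sigma^*$ & $\Sigma$\\
$b\cap K$ & $wk=u$ & $K$ & $\set\varepsilon$\\
$\sigma$ & $uw=k$ & $\set\sigma$ & $\Sigma^*$\\
\hline
\end{tabular}
\caption{Eight constructors as instances of $x_1x_2=x_3$.}
\label{tab:eq}
\end{table}

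\subsection{Solving the equation}

Every $E_a$ is the equation $x_1x_2=x_3$ with its unknowns named $u,w,k$ in some order. The following lemma makes the order irrelevant.

\begin{restatable}{lem}{lemsolve}\label{lem:solve}
Given finite automata for $L_1,L_2,L_3\subseteq\Sigma^*$ and an index $i\in\set{1,2,3}$, one can construct a finite automaton for
\[
\set{x_i : \tuple{x_1,x_2,x_3}\in L_1\times L_2\times L_3\text{ and }x_1x_2=x_3}.
\]
\end{restatable}

Solving for $w$ gives the inversion theorem of \cite[Section~5.4]{BCDG} in effective form.

\begin{restatable}{propn}{propback}\label{prop:back}
Given an attack expression $a$ and a finite automaton for $L\subseteq\Sigma^*$, one can construct a finite automaton for
\[
L^a=\set{v\in\Sigma^* : \underline a(\set v)\cap L\neq\emptyset}.
\]
\end{restatable}

Solving for $u$ recovers the other preparatory theorem. We record it for comparison and make no use of it.

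\begin{restatable}{propn}{propforward}\label{prop:forward}
Let $a$ be an attack expression and $T\subseteq\Sigma^*$. If $T$ is regular, so is $\underline a(T)$. If $T\neq\emptyset$, then $\underline a(T)=\bigcup_{v\in T}\underline a(\set v)$.
\end{restatable}

The condition $T\neq\emptyset$ is omitted in \cite{BCDG} but is necessary, because $\underline\sigma(\emptyset)=\set\sigma$. It does not affect the main theorem, whose proof evaluates attack expressions only on singletons.

\section{Computing with {\sc af} Specifications}\label{sec:computing}

We now state the main theorem of \cite[Section~6]{BCDG}. As in the original \cite[Appendix~B.3]{BCDG}, an instance presents the set $S$ by a finite automaton.

\begin{restatable}{thm}{thmmain}\label{thm:main}
There are algorithms which, given an {\sc af} specification $\tuple{\MC,a}$ inducing $\tuple{\XC,\AC}$ and a finite automaton for a set $S\subseteq\XC$,
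\begin{enumerate}
\item[a.] decide whether $S$ is conflict-free;
\item[b.] decide, for a given $x\in\XC$, whether $x\in\FC(S)$;
\item[c.] decide whether $S$ is admissible;
\item[d.] decide whether $S$ is a stable extension;
\item[e.] construct a deterministic finite automaton for $\FC(S)=\XC\setminus(\XC\setminus S^+)^+$;
\item[f.] decide whether $S$ is a complete extension.
\end{enumerate}
\end{restatable}

Proposition~\ref{prop:back} supplies $S^+$, and a second application supplies $\FC(S)$. Each decision problem is then a comparison of regular languages.

\section{The Equation at Work}\label{sec:work}

\begin{example}
The chain $AF_U$ of \cite{BCDG} has $\Sigma=\set0$, $\XC=0\cdot0^*$ and $a=tl(I)$, so that $0^n$ attacks $0^{n+1}$. Its equation is $0u=w$. As $u$ ranges over $S=0\cdot(00)^*$, the word $w$ ranges over $00\cdot(00)^*=\XC\setminus S$. Hence $S$ is stable.
\end{example}

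\begin{example}
Let $\Sigma=\set{0,1}$, $\XC=\Sigma\cdot\Sigma^*$ and $a=K/I$, where $K$ consists of the words with an odd number of $1$s. Every argument has infinitely many attackers. This is one of the two constructors that \cite{BCDG} inverts by means of reversal. Its equation is $uw=k$. When $u$ and $k$ range over $K$, the word $w$ ranges over the words with an even number of $1$s. Hence $K^+=\XC\setminus K$, and $K$ is stable.
\end{example}

\section{Related Work}\label{sec:related}

The formalism, Theorem~\ref{thm:main}, the formula for $\FC(S)$ and the idea of computing inverse images by induction on the expression are all due to Baroni \emph{et al.}~\cite{BCDG}. Our contribution is the uniform reading \eqref{eq:form} and the proof that it permits. Later work by Andrews and San Mauro \cite{AS} and by Xu and Luo \cite{XL} classifies acceptance and existence problems for infinite frameworks presented by programs, which is a different setting.

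The content of Lemma~\ref{lem:solve} is classical. Up to intersection with $L_i$, its three instances are concatenation and the left and right quotients. Our proof of it is a product construction of the kind used for rational relations since Elgot and Mezei \cite{EM} and Nivat \cite{Nivat}; see Berstel \cite{Berstel}. That theory suggests another route to Proposition~\ref{prop:back}: build a transducer for each constructor, and then show that inverse images under transducers preserve regularity. The second step already needs a product construction comparable to ours. The first is additional work, and for $K/b$ it involves splitting $K$ according to the states of an automaton. Applying the product directly to the equation avoids that step.

Propagating regular languages through word equations is also an established technique in string constraint solving; see Chen \emph{et al.}~\cite{CHLRW}, Blahoudek \emph{et al.}~\cite{BCCHHLS} and Hague \emph{et al.}~\cite{HJLMR}. Once Table~\ref{tab:eq} is available, Proposition~\ref{prop:back} can be seen as a particularly simple case of such propagation. We use none of the decision procedures of these papers.

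\section{Further Work and Conclusions}\label{sec:conclusions}

The verification theorem for {\sc af} specifications follows from one equation, one product automaton and one induction. The proof uses only the form of the rows of Table~\ref{tab:eq}. It therefore applies unchanged if the formalism is extended by other constructors of that form, such as the left quotients given by $ku=w$ and $wu=k$ with $k\in K$.

We have not addressed the optimal complexity of the six problems, nor the questions about existence of extensions raised in \cite{BCDG}. The equational form may be a convenient starting point for both.

\appendix

\section{Formal Languages and Automata}\label{app:automata}

A deterministic finite automaton ({\sc dfa}) is written $\tuple{\Sigma,Q,s,F,\delta}$, with initial state $s$, accepting states $F$ and transition function $\delta:Q\times\Sigma\to Q$. Our automata read from left to right. (Those of \cite{BCDG} read from right to left. Turning the transitions around and exchanging initial and accepting states converts between the conventions.) We quote only the following.

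\begin{fact}[{\cite[Chapters 2 and 3]{HU}}]\label{fact:basic}
Regular expressions, nondeterministic finite automata with or without $\varepsilon$-moves, and {\sc dfa}s can be effectively converted into one another. From automata for $L$ and $L'$ one can construct automata for $L\cup L'$, $L\cap L'$ and $L\setminus L'$. Emptiness of the language of an automaton is decidable, and hence so are membership, inclusion and equality.
\end{fact}

\section{Proofs}\label{app:proofs}

\subsection{Proofs of Section \ref{sec:equation}}

\lemsolve*
\begin{proof}[Proof of Lemma~\ref{lem:solve}]
Take a {\sc dfa} $M_j=\tuple{\Sigma,Q_j,s_j,F_j,\delta_j}$ for each $L_j$. We build a nondeterministic automaton with states $\set{1,2}\times Q_1\times Q_2\times Q_3$, and call the first component the \emph{phase}. Its initial state is $\tuple{1,s_1,s_2,s_3}$ and its accepting states are $\set2\times F_1\times F_2\times F_3$. It has two kinds of move.
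\begin{itemize}
\item In phase $t$ it may feed any letter $\sigma$ to both $M_t$ and $M_3$, updating these two components by $\delta_t$ and $\delta_3$. The move is labelled $\sigma$ if $i\in\set{t,3}$, and $\varepsilon$ otherwise.
\item It may pass from phase $1$ to phase $2$ by an $\varepsilon$-move that changes nothing else.
\end{itemize}
The paths from the initial state that end in phase $2$ are obtained by feeding an arbitrary word $x_1$ in phase $1$ and an arbitrary word $x_2$ in phase $2$. Along such a path $M_1$, $M_2$ and $M_3$ read $x_1$, $x_2$ and $x_3=x_1x_2$ respectively. The label of the path is $x_i$, and the path is accepting exactly when $x_j\in L_j$ for $j=1,2,3$.
\end{proof}

\propback*
\begin{proof}[Proof of Proposition~\ref{prop:back}]
We use induction on the number of symbols of $a$ other than $I$, for all $L$ at once. By definition, $L^I=L$ and $L^{b\cup c}=L^b\cup L^c$. For any other $a$, put
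\[
W=\set{w\in\Sigma^* : E_a\text{ holds for some }u\in L\cap U_a\text{ and }k\in K_a}.
\]
Lemma~\ref{lem:solve} gives an automaton for $W$. By \eqref{eq:form}, the set $\underline a(\set v)$ meets $L$ if and only if $\underline b(\set v)$ meets $W$. Thus $L^a=W^b$, and the induction hypothesis applies to $b$.
\end{proof}

\propforward*
\begin{proof}[Proof of Proposition~\ref{prop:forward}]
Both claims are clear for $I$ and $\sigma$, and pass to unions. For the other constructors, \eqref{eq:form} holds for every $T$. Its right-hand side distributes over unions in $\underline b(T)$, and by Lemma~\ref{lem:solve} it is regular whenever $\underline b(T)$ is. Both claims follow by induction.
\end{proof}

\subsection{Proofs of Section \ref{sec:computing}}

\thmmain*
\begin{proof}[Proof of Theorem~\ref{thm:main}]
For every $R\subseteq\XC$, Definition~\ref{def:afs} gives $R^+=\XC\cap R^a$. By Proposition~\ref{prop:back}, an automaton for $R$ therefore yields one for $R^+$.

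An argument fails to be acceptable to $S$ exactly when it has an attacker in $\XC\setminus S^+$. Hence $\FC(S)=\XC\setminus(\XC\setminus S^+)^+$. Taking first $R=S$ and then $R=\XC\setminus S^+$, and using Fact~\ref{fact:basic}, we obtain {\sc dfa}s for $S^+$ and $\FC(S)$. This proves (e). By Definition~\ref{def:af}, the other parts ask whether
\begin{enumerate}
\item[a.] $S\cap S^+=\emptyset$;
\item[b.] $x\in\FC(S)$;
\item[c.] $S\cap S^+=\emptyset$ and $S\subseteq\FC(S)$;
\item[d.] $S^+=\XC\setminus S$;
\item[f.] $S\cap S^+=\emptyset$ and $S=\FC(S)$.
\end{enumerate}
Each of these is decidable by Fact~\ref{fact:basic}.
\end{proof}

\end{document}
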